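# Universally Consistent Filtering from I.I.D. State-Observation Examples Is Possible Exactly When the Known Transitions Are Compact

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Monte Carlo filtering combines a known transition model with a sensor that is given only through state-observation examples. We determine when this information suffices to learn the optimal filter for every sensor. The examples are i.i.d., their state distribution dominates the law of each test state, the spaces are Polish, and the observation space is uncountable. In this setting a universally consistent filter exists if and only if every transition operator is compact from $L^\infty$ to $L^2$.

For stationary dynamics this is a dichotomy. In the compact case, a windowed kernel Monte Carlo filter, tuned to the dynamics and the distribution of the training states, is consistent uniformly in time for every sensor, without mixing or filter stability. Otherwise every method fails for some sensor at the second observation. Reading the sensor twice at a slowly growing number of training states restores universal consistency at each fixed time, for all dynamics.

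## 1 Introduction

Kernel embeddings make Bayesian inference possible when a likelihood is available only through data. Kanagawa et al. (2014) built a filter on this idea. Their kernel Monte Carlo filter simulates the transition model and learns the observation model, which we call the *sensor*, from examples $(X_i,Z_i)$. It is intended for sensors that nobody can model, such as the camera of a robot. The available guarantees, however, impose smoothness conditions on the unknown distributions. Can the optimal filter be learned with no assumption on the sensor?

For regression, the corresponding answer is yes (Stone 1977). Filtering differs because it conditions on a sequence of observations, and the examples contain no sequences. The joint law must be assembled from a learned sensor and known dynamics.

We show that the answer is decided by one property of the dynamics. Assume that the spaces are Polish, the observation space is uncountable, and the training states are i.i.d. from a distribution that dominates the law of each test state.

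1. A filter that is consistent for every sensor at every time exists exactly when all transitions are *compact*. All transitions with densities are compact, as are some singular ones. A static or noise-free continuous component rules compactness out.
2. For stationary compact dynamics, a variant of the kernel Monte Carlo filter is consistent for every sensor *uniformly in time*. Its tuning depends on the dynamics and the distribution of the training states.
3. For a noncompact transition, every method is inconsistent for some fixed, weakly continuous sensor. In particular, examples suffice to learn the posterior of a continuous parameter given one observation, but not given two.
4. Consistency at each fixed time becomes possible for all dynamics if the sensor is read twice at a number of training states that tends to infinity, however slowly.

The mechanism is as follows. Examples reveal the coarse dependence of a sensor on the state at a known speed, but rapid oscillations can pass for noise arbitrarily long. A compact transition averages all such oscillations out. A noncompact transition carries some of them to the next time, where they change how two observations should be combined.

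Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 gives the algorithm, Section 5 the theorems, and Section 6 examples. The proofs are in the supplementary materials at the end.

## 2 Related Work

Kanagawa et al. (2014) analyzed the prediction step of their filter. The journal version (Kanagawa et al. 2016) added resampling and proved consistency of the whole procedure under smoothness assumptions. Rates for the kernel Bayes update also rest on smoothness conditions (Fukumizu, Song, and Gretton 2013; Xu et al. 2022). These are the closest results to ours. They give sufficient conditions for particular estimators, whereas we allow every sensor and give a condition that is necessary for every estimator.

Long-time guarantees are known in other settings. They cover particle filters for a known model (van Handel 2009), kernel filtering when the whole model can be simulated (Connault 2018), and misspecified dynamics with a correct sensor (González et al. 2026). Bach et al. (2026) train filters on entire simulated trajectories. For static parameters, Geffner, Papamakarios, and Mnih (2023) combine posteriors learned from single observations. Wehenkel et al. (2026) show under regularity conditions that sets of at most two observations suffice to train a set encoder.

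Several of our tools are borrowed. Discretizing a Markov operator on cells goes back to Ulam (1960), and finite windows are a standard approximation (Kara and Yüksel 2022). Hiding structure from a finite sample is the idea behind slow-rate theorems (Devroye 1982; Antos, Devroye, and Györfi 1999). Misleading a learner at infinitely many stages follows Gold (1967). Paired responses have been used to measure the error of a learned conditional distribution (Johnson et al. 2024). Asking exactly when universal learning is possible is in the spirit of Hanneke (2021).

## 3 Kernel Embedding of Filtering Distributions

Let $\mathcal X$ and $\mathcal Z$ be Polish spaces. Let $k_{\mathcal X}$ be a continuous characteristic kernel on $\mathcal X$ with $k_{\mathcal X}(x,x)\le1$, reproducing kernel Hilbert space (RKHS) $\mathcal H$, and feature map $\phi$. Characteristic means that $P\mapsto\int\phi\,dP$ is injective on probability measures.

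The *dynamics* consist of an initial law $\rho_1$ and Markov kernels $M_2,M_3,\dots$, with $x_t\sim M_t(x_{t-1},\cdot)$. A fixed sequence of controls is absorbed into the $M_t$. Write $\rho_t$ for the law of $x_t$. The dynamics are *stationary* if $M_t=M$ and $\rho_t=\rho$ for all $t$.

A *sensor* is any Markov kernel $G$ from $\mathcal X$ to $\mathcal Z$. Given the states, the observations $z_t\sim G(x_t,\cdot)$ are independent. The target is the posterior embedding
$$m_t=\mathbf E[\phi(x_t)\mid z_{1:t}].$$

The examples $(X_i,Z_i)_{i=1}^n$ are i.i.d. with law $\mu(dx)G(x,dz)$ and independent of the test run. We always assume that $\mu$ *covers* the dynamics, meaning $\rho_t\ll\mu$ for all $t$. Then the law of an example determines the target. Write $r_t=d\rho_t/d\mu$.

A *filter* is a family of measurable, possibly randomized estimates $\hat m_{n,t}$ computed from the examples and $z_{1:t}$. It may depend on the dynamics and on $\mu$, but not on $G$. We take its values in the unit ball of $\mathcal H$, since projecting there cannot increase the error. Its risk is
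$$R_{n,t}(G)=\mathbf E\|\hat m_{n,t}-m_t\|_{\mathcal H},$$
where the expectation is over all the randomness.

**Definition.** Put $M_th(x)=\int h(x')M_t(x,dx')$. The transition $M_t$ is *compact* if $\{M_th:|h|\le1\}$ is relatively compact in $L^2(\rho_{t-1})$.

This is weaker than compactness from $L^2$ to $L^2$, and it does not imply mixing. For example, the identity on a countable space is compact in our sense. We say that $M_t$ *has a density* if one $\sigma$-finite measure dominates all the $M_t(x,\cdot)$.

## 4 Windowed Kernel Monte Carlo Filter

Fix nested finite Borel partitions $\mathcal A_n$ of $\mathcal X$ and $\mathcal B_l$ of $\mathcal Z$ that generate the Borel $\sigma$-fields, with $|\mathcal A_n|\le n^{1/4}$ and $|\mathcal B_l|\le l$. Let $q_l(z)$ be the cell of $\mathcal B_l$ containing $z$.

### Proposed Algorithm

The parameters are an integer $L$, a kernel $\kappa$ on $\mathcal X$, and a constant $\varepsilon\ge0$. Let $\Gamma=(\kappa(X_i,X_j))_{i,j}$. To estimate $m_t$, put $s=\max(1,t-L+1)$ and $w_{s-1,i}=1/n$. Then run the following steps for $\tau=s,\dots,t$.

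**Prediction Step.** Independently for each $i$, draw $X_{\tau,i}\sim\rho_s$ if $\tau=s$, and $X_{\tau,i}\sim M_\tau(X_i,\cdot)$ otherwise. Compute
$$\mathbf m_\tau=\Big(\sum_i w_{\tau-1,i}\,\kappa(X_j,X_{\tau,i})\Big)_{j=1}^n .$$

**Correction Step.** Using the pseudo-inverse if $\varepsilon=0$, set
$$w_{\tau,i}=\big[(\Gamma+n\varepsilon I)^{-1}\mathbf m_\tau\big]_i\;\mathbf 1\{q_L(Z_i)=q_L(z_\tau)\}.\tag{1}$$

**Output.** Return the projection of $\sum_iw_{t,i}\phi(X_i)/\sum_iw_{t,i}$ onto the unit ball. Return $0$ if the denominator is not positive.

Up to a scalar factor, (1) is the correction step of Kanagawa et al. (2014) with observation kernel $\mathbf 1\{q_L(z)=q_L(z')\}$. Indeed, the vector (1) is their $\Lambda\mathbf k_Z(z_\tau)$, and their matrix $\Lambda G_Z$ multiplies it by $\sum_iw_{\tau,i}$. Our changes are this choice of kernel, the window, and the final normalization.

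**Hyperparameters.** A *schedule* is a sequence of integers $L=L_n\to\infty$ with $1\le L_n\le n^{1/4}$. We consider two versions.

- The *cell version* has $\varepsilon=0$, and $\kappa(x,x')$ is the indicator that $x$ and $x'$ share a cell of $\mathcal A_n$.
- The *ridge version*, for stationary dynamics, has $\varepsilon=n^{-1/4}$. Here $\kappa$ is any fixed continuous kernel with $\kappa(x,x)\le1$ whose RKHS is dense in $L^2(\rho)$, such as a Gaussian kernel on $\mathbb R^d$.

**Time Complexity.** Apart from sampling and locating cells, an estimate costs $O(Ln)$ in the cell version. In the ridge version it costs $O(Ln^2)$ after one matrix inversion.

## 5 Theoretical Analysis

**Theorem 1 (characterization).** *Let $\mathcal Z$ be uncountable and let $\mu$ cover the dynamics. A filter with $R_{n,t}(G)\to0$ for every $G$ and every $t$ exists if and only if every $M_t$ is compact. For stationary dynamics, the following are equivalent:*

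1. *$M$ is compact.*
2. *Some filter has $R_{n,2}(G)\to0$ for every sensor $G$.*
3. *Some filter has $\sup_{t\ge1}R_{n,t}(G)\to0$ for every sensor $G$.*

This follows at once from the next two theorems.

**Theorem 2 (sufficiency).** *Suppose that every $M_t$ is compact.*

*(a) There is a schedule, depending only on the dynamics, for which the cell version has $R_{n,t}(G)\to0$ for every $t$, every $G$ and every covering $\mu$. If all transitions have densities, every schedule works.*

*(b) For stationary dynamics and covering $\mu$, there is a schedule, depending only on the dynamics and $\mu$, for which the cell version has $\sup_tR_{n,t}(G)\to0$ for every $G$.*

*(c) For stationary dynamics and $\mu=\rho$, there is a schedule, depending only on the dynamics and $\kappa$, for which the ridge version has $\sup_tR_{n,t}(G)\to0$ for every $G$.*

In (b) and (c), one training set serves for all time, and the benchmark is the exact filter given the entire unquantized history. The sensor may be discontinuous, noiseless or without a likelihood. The chain may be periodic or reducible.

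**Theorem 3 (necessity).** *Suppose that $M_t$ is not compact for some $t\ge2$. There is $c>0$, depending only on the dynamics, $t$ and $k_{\mathcal X}$, such that the following hold for every covering $\mu$ and every filter.*

*(a) If $\mathcal Z$ is uncountable, there is a sensor $G$, with $x\mapsto G(x,\cdot)$ weakly continuous, such that $\limsup_nR_{n,t}(G)\ge c$.*

*(b) If $\mathcal Z$ has at least six points, then for every $n$ some sensor with at most six output values has $R_{n,t}(G)\ge c$.*

The sensor in (a) does not change with $n$, so the filter is inconsistent on one fixed, identifiable model. Part (b) shows that the same boundary governs worst-case risk on finite alphabets with at least six letters. For finite $\mathcal Z$ and compact transitions, the proof of Theorem 2(a) gives $\sup_GR_{n,t}(G)\to0$.

A small change in data collection removes the obstruction in (a).

**Theorem 4 (repeated readings).** *Suppose that, independently of the $n$ examples, we have $n'$ i.i.d. triples $(X_i',Z_i',Z_i'')$ with law $\mu(dx)G(x,dz')G(x,dz'')$, where $n'\to\infty$ arbitrarily slowly. There is one algorithm, which does not know $\mu$ and uses the dynamics only through simulation, such that $R_{n,t}(G)\to0$ for all dynamics, all covering $\mu$, all $G$ and all $t$. If the dynamics are stationary and $d\rho/d\mu\in L^2(\mu)$, it has $\sup_tR_{n,t}(G)\to0$ for every $G$.*

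Two readings separate noise from structure that has not yet been learned. The algorithm can therefore measure its own error and choose its resolution from the data.

## 6 Examples

Lemma 1 below gives a convenient test. The transition $M_t$ is noncompact exactly when there are uniformly bounded, weakly null sequences $\alpha_j,\beta_j$ with $\mathbf E[\alpha_j(x_{t-1})\beta_j(x_t)]\not\to0$.

**Transitions with densities.** Here the law of $(x_{t-1},x_t)$ has a density with respect to $\rho_{t-1}\otimes\rho_t$. The functions $\alpha_j\otimes\beta_j$ are bounded and weakly null for this product measure, so $M_t$ is compact. This covers the transitions of all three synthetic models of Kanagawa et al. (2014), for any fixed controls.

**Noise-free components.** Suppose $T'(x_t)=T(x_{t-1})$ for measurable real functions $T,T'$, and this variable has a nonatomic law. Take orthonormal $\pm1$-valued functions $h_j$ for that law. Then $\alpha_j=h_j\circ T$ and $\beta_j=h_j\circ T'$ have product $1$, so $M_t$ is not compact. Examples include a continuous static parameter, a position obtained by integrating velocity without noise, and a step at which a robot stands still.

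In particular, take $x_2=x_1$ with a nonatomic prior and uncountable $\mathcal Z$. The posterior given $z_1$ is universally learnable, since the proof of Theorem 2(a) at $t=1$ uses no transition. By Theorem 3, the posterior given $(z_1,z_2)$ is not.

**Random walks on the circle.** Let $\rho$ be uniform and let the increments have law $\nu$. The characters are bounded orthonormal eigenfunctions of $M$. Hence $M$ is compact exactly when the Fourier coefficients of $\nu$ tend to zero. Some singular measures have this property, whereas the middle-thirds Cantor measure does not. So the boundary is different from the existence of a density.

**Stationarity cannot simply be dropped from Theorem 2(b).** Let $e_t$ be independent fair bits, $p_t=e_1\oplus\dots\oplus e_t$, and $x_t=(p_t,e_t)$. This four-state chain is compact. For $\xi\in\{0,1\}^{\mathbb N}$, let $z_t=(k_t,e_t\oplus\xi_{k_t})$, where the $k_t$ are i.i.d. geometric and independent of the states. The exact filter knows $x_t$.

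Now draw $\xi$ with independent fair coordinates. The law of $z_{1:t}$ does not depend on $\xi$. As $t\to\infty$, the first index absent from the training data occurs an odd number of times among $k_1,\dots,k_t$ with probability tending to $1/2$. On that event, $p_t$ is a fair bit given all the data. So every filter has $\mathbf E_\xi\sup_tR_{n,t}\ge d/4$ for all $n$, where $d=\min_{x\ne x'}\|\phi(x)-\phi(x')\|$. By the reverse Fatou lemma, time-uniform consistency fails for some $\xi$.

## 7 Conclusions

For i.i.d. examples that cover known dynamics, and an uncountable observation space, compactness of the transitions decides whether filtering can be learned with no assumption on the sensor. Whenever any method succeeds, a windowed kernel Monte Carlo filter does.

The results concern expected error and give no rate for a general sensor. The schedules may grow very slowly. The sensor in Theorem 3(a) is not claimed to have a likelihood, and that theorem does not cover training on whole trajectories.

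## References

Antos, A.; Devroye, L.; and Györfi, L. 1999. Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Analysis and Machine Intelligence* 21:643–645.

Bach, E.; Baptista, R.; Bröcker, J.; Chen, B.; and Stuart, A. 2026. Learning probabilistic filters with strictly proper scoring rules. arXiv:2606.26497.

Connault, B. 2018. Kernel filtering. Working paper, University of Pennsylvania.

Devroye, L. 1982. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. Pattern Analysis and Machine Intelligence* 4:154–157.

Fukumizu, K.; Song, L.; and Gretton, A. 2013. Kernel Bayes' rule: Bayesian inference with positive definite kernels. *J. Machine Learning Research* 14:3753–3783.

Geffner, T.; Papamakarios, G.; and Mnih, A. 2023. Compositional score modeling for simulation-based inference. In *Proc. ICML*.

Gold, E. M. 1967. Language identification in the limit. *Information and Control* 10:447–474.

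González, F.; Akyildiz, Ö. D.; Crisan, D.; and Míguez, J. 2026. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378.

Hanneke, S. 2021. Learning whenever learning is possible: Universal learning under general stochastic processes. *J. Machine Learning Research* 22.

Johnson, D. D.; Tarlow, D.; Duvenaud, D.; and Maddison, C. J. 2024. Experts don't cheat: Learning what you don't know by predicting pairs. In *Proc. ICML*.

Kanagawa, M.; Nishiyama, Y.; Gretton, A.; and Fukumizu, K. 2014. Monte Carlo filtering using kernel embedding of distributions. In *Proc. 28th AAAI*.

Kanagawa, M.; Nishiyama, Y.; Gretton, A.; and Fukumizu, K. 2016. Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation* 28:382–418.

Kara, A. D., and Yüksel, S. 2022. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Machine Learning Research* 23.

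Stone, C. J. 1977. Consistent nonparametric regression. *Annals of Statistics* 5:595–620.

Ulam, S. M. 1960. *A Collection of Mathematical Problems*. Interscience.

van Handel, R. 2009. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Processes and their Applications* 119:3835–3861.

Wehenkel, A.; Kagan, M.; Heinrich, L.; and Pollard, C. 2026. It just takes two: Scaling amortized inference to large sets. arXiv:2605.07972.

Xu, L.; Chen, Y.; Doucet, A.; and Gretton, A. 2022. Importance weighted kernel Bayes' rule. In *Proc. ICML*.

# Supplementary Materials

## A Three Lemmas

Let $M_t^*h(x')=\mathbf E[h(x_{t-1})\mid x_t=x']$. This is the adjoint of the contraction $M_t:L^2(\rho_t)\to L^2(\rho_{t-1})$.

**Lemma 1.** *The following are equivalent:*

*(i) $M_t$ is compact.*

*(ii) $\{M_t^*h:|h|\le1\}$ is relatively compact in $L^2(\rho_t)$.*

*(iii) $\mathbf E[\alpha_j(x_{t-1})\beta_j(x_t)]\to0$ whenever $|\alpha_j|,|\beta_j|\le1$ and the two sequences tend weakly to $0$ in $L^2(\rho_{t-1})$ and $L^2(\rho_t)$, respectively.*

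*Proof.* Under (i), the weakly null sequence $M_t\beta_j$ lies in a compact set. It therefore tends to $0$ in norm, which gives (iii).

If (i) fails, choose $|h_j|\le1$ such that $M_th_j$ has no convergent subsequence. We may assume $h_j\to h$ weakly. Put $\beta_j=(h_j-h)/2$ and $\alpha_j=M_t\beta_j$. Both are weakly null and bounded by $1$, and $\mathbf E[\alpha_j\beta_j]=\|M_t\beta_j\|^2$ has a positive lower limit. Thus (iii) fails.

The same argument with the two times exchanged shows that (ii) is equivalent to (iii). ∎

Put $\Phi(x)=(1,\phi(x))/\sqrt2\in\mathbb R\oplus\mathcal H$, so that $\|\Phi\|\le1$. For $v=(p,u)/\sqrt2$, let $\mathcal N(v)$ be the projection of $u/p$ onto the unit ball if $p>0$, and $0$ otherwise. Given $L$ and $t$, with $s$ as in Section 4, define
$$Y=(q_L(z_s),\dots,q_L(z_t)),\qquad m_t^L=\mathbf E[\phi(x_t)\mid Y],\qquad v(y)=\mathbf E[\Phi(x_t)\mathbf 1\{Y=y\}].$$
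The draws in our algorithm do not depend on the test run, so we may use the same draws for every word $y$. The output is then $\mathcal N(\hat v(Y))$, where $\hat v(y)=\sum_iw_{t,i}(y)\Phi(X_i)$.

**Lemma 2.** *For any $\hat v\in\mathbb R\oplus\mathcal H$ and any $y$ of positive probability,*
$$\mathbf P(Y=y)\,\big\|\mathcal N(\hat v)-\mathbf E[\phi(x_t)\mid Y=y]\big\|\le8\|\hat v-v(y)\|.$$

*Proof.* Write $v(y)=(p,u)/\sqrt2$ and $\hat v=(\hat p,\hat u)/\sqrt2$. Put $e=|\hat p-p|+\|\hat u-u\|\le2\|\hat v-v(y)\|$. If $\hat p\le p/2$, the left side is at most $2p\le4e$. Otherwise $\|u\|\le p$ gives $\|\hat u/\hat p-u/p\|\le e/\hat p\le2e/p$, and projection does not increase this distance. ∎

**Lemma 3.** *For every $G$ and $t$, $\mathbf E\|m_t^L-m_t\|\to0$ as $L\to\infty$. For stationary dynamics the convergence is uniform in $t$.*

*Proof.* The first claim is martingale convergence. For the second, extend the stationary process to negative times. For $l,k\in\mathbb N\cup\{\infty\}$, with $q_\infty$ the identity, put
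$$e(l,k)=\mathbf E\big\|\mathbf E[\phi(x_0)\mid q_k(z_\tau),\,-l<\tau\le0]\big\|^2 .$$
This is nondecreasing in each argument, and $e(l,l)\to e(\infty,\infty)$ by martingale convergence. For $t,L\ge l$, orthogonality gives
$$\mathbf E\|m_t-m_t^L\|^2=e(t,\infty)-e(\min(t,L),L)\le e(\infty,\infty)-e(l,l).$$
Choose $l$ large, and apply the first claim to the finitely many $t<l$. ∎

## B Proof of Theorem 2

We use two elementary facts. First, contractions that converge strongly to the identity converge uniformly on compact sets. Second, if $F(l,n)\to0$ as $n\to\infty$ for each $l$, then $F(L_n,n)\to0$ along some schedule.

### The cell version

Let $\Pi_\tau$ and $\Pi_\mu$ be conditional expectation given $\mathcal A_n$ under $\rho_\tau$ and $\mu$, respectively. Put $\omega_{1,n}=0$, and otherwise define
$$\omega_{\tau,n}=\sup_{|h|\le1}\|(I-\Pi_\tau)M_\tau^*h\|_{L^1(\rho_\tau)}.$$
For all $\tau\ge1$, define
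$$d_{\tau,n}=\|r_\tau-\Pi_\mu r_\tau\|_{L^1(\mu)},\qquad \zeta_{\tau,n}=\inf_{c\ge1}\{\rho_\tau(r_\tau>c)+c\,n^{-1/8}\}.$$
For fixed $\tau$, all three tend to $0$. For $\omega_{\tau,n}$ this follows from Lemma 1(ii) and the first fact. None of them depends on $G$.

**Proposition.** *For $L\le n^{1/4}$ and every sensor, the cell version satisfies*
$$\mathbf E\|\hat m_{n,t}-m_t^L\|\le24\sum_{\tau=s}^t\big(L^{\tau-s}\omega_{\tau,n}+d_{\tau,n}+\zeta_{\tau,n}\big).\tag{2}$$

*Proof.* Let $N=|\mathcal A_n|$. Write $a,a'$ for state cells and $b$ for observation cells, and put $g_b(x)=G(x,b)$. For a word $y$ of length $\tau-s$, define
$$\nu_{\tau,y}=\mathbf P\big((q_L(z_s),\dots,q_L(z_{\tau-1}))=y,\ x_\tau\in\cdot\,\big),\qquad \bar\nu_{\tau,y}=\sum_a\nu_{\tau,y}(a)\,\mu(\cdot\mid a).$$
Terms with zero coefficient are omitted. For a signed measure, $\|\cdot\|_1$ denotes the total mass of its variation.

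*Bias.* We have $\nu_{\tau,y}=u_y\rho_\tau$, where $u_y$ is the conditional probability of the word given $x_\tau$. If $\tau=s$, then $u_y=1$. If $\tau>s$, the Markov property gives $u_y=M_\tau^*h_y$, where $h_y$ is the conditional probability of the word given $x_{\tau-1}$. Passing through the measure $(\Pi_\tau u_y)\rho_\tau$ gives
$$\begin{aligned}
\sum_y\|\nu_{\tau,y}-\bar\nu_{\tau,y}\|_1
&\le\sum_y\|u_y-\Pi_\tau u_y\|_{L^1(\rho_\tau)}+\sum_a\rho_\tau(a)\|\rho_\tau(\cdot\mid a)-\mu(\cdot\mid a)\|_1\\
&\le L^{\tau-s}\omega_{\tau,n}+d_{\tau,n}.
\end{aligned}\tag{3}$$

*Recursion.* Let $n_a$ be the number of training states in $a$, and put
$$\hat p_\tau(y,a)=\sum_iw_{\tau-1,i}(y)\mathbf 1\{X_{\tau,i}\in a\},\qquad e_\tau=\sum_{y,a}|\hat p_\tau(y,a)-\nu_{\tau,y}(a)|.$$
The matrix $\Gamma$ consists of blocks of ones. So the bracket in (1) equals $\hat p_\tau(y,a)/n_a$ when $X_i\in a$. For $\tau<t$ it follows that
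$$\hat p_{\tau+1}(yb,a')=\sum_a\hat p_\tau(y,a)\hat Q_a(b,a').$$
Here $\hat Q_a$ is the empirical law of the cells of $(Z_i,X_{\tau+1,i})$ over those $i$ with $X_i\in a$, and $\hat Q_a=0$ if $n_a=0$. Its population counterpart is
$$Q_a(b,a')=\int g_b(x)M_{\tau+1}(x,a')\,\mu(dx\mid a).$$
The true recursion is $\nu_{\tau+1,yb}(a')=\int g_bM_{\tau+1}(\cdot,a')\,d\nu_{\tau,y}$. Since $\hat Q_a$ has mass at most $1$ and $\sum_{b,a'}g_bM_{\tau+1}(\cdot,a')=1$,
$$e_{\tau+1}\le e_\tau+\sum_a\rho_\tau(a)\|\hat Q_a-Q_a\|_1+\sum_y\|\nu_{\tau,y}-\bar\nu_{\tau,y}\|_1.\tag{4}$$
This inequality is pathwise, so reusing the examples at each step is harmless.

*Sampling error.* Given $n_a\ge1$, Cauchy–Schwarz bounds the mean of $\|\hat Q_a-Q_a\|_1$ by $\sqrt{LN/n_a}$. The bound $\sqrt{2LN/(n_a+1)}$ therefore holds for all $n_a\ge0$. Since $\mathbf E(n_a+1)^{-1}\le(n\mu(a))^{-1}$,
$$\mathbf E\|\hat Q_a-Q_a\|_1\le\min\big\{2,\sqrt{2LN/(n\mu(a))}\big\}.$$
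Now use $\rho_\tau(a)\le c\mu(a)+\rho_\tau(a\cap\{r_\tau>c\})$, together with $\sum_a\sqrt{\mu(a)}\le\sqrt N$ and $LN^2/n\le n^{-1/4}$. The middle term of (4) then has mean at most $2\zeta_{\tau,n}$. Also $\mathbf Ee_s\le\sqrt{N/n}\le\zeta_{s,n}$.

*Last step.* For $\tau=t$, replace the cell indicators of $X_{\tau+1,i}$ by $\Phi(X_i)$, and use the norm $\sum_b\|\cdot\|$. Then $\hat Q_a$ still has norm at most $1$, and its conditional mean error is at most $\sqrt{L/n_a}$. So (4) holds with $\sum_y\|\hat v(y)-v(y)\|$ on the left, with the same bounds on the right. Summing over $\tau$ and applying Lemma 2 proves (2). ∎

*Proof of (a).* Choose a schedule with $L_n^{L_n}\max_{\tau\le L_n}\omega_{\tau,n}\to0$. This choice does not involve $\mu$. For fixed $t$, the right side of (2) tends to $0$, and Lemma 3 finishes the proof.

If $M_\tau$ has a density, let $D(x,x')$ be the density of $(x_{\tau-1},x_\tau)$ with respect to $\rho_{\tau-1}\otimes\rho_\tau$. Then $u_y=\int h_y(x)D(x,\cdot)\rho_{\tau-1}(dx)$, and $\sum_yh_y=1$. So the first sum on the right of (3) is at most
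$$\|D-\Pi_\tau D\|_{L^1(\rho_{\tau-1}\otimes\rho_\tau)},$$
where $\Pi_\tau$ acts on $x'$. This may replace $L^{\tau-s}\omega_{\tau,n}$ in (2). It does not depend on $L$ and tends to $0$ by martingale convergence, so every schedule works. ∎

*Proof of (b).* By stationarity, (2) is at most $24L(L^L\omega_{2,n}+d_{1,n}+\zeta_{1,n})$ for all $t$ and $G$. Choose a schedule along which this tends to $0$, and apply the uniform part of Lemma 3. ∎

### The ridge version

*Proof of (c).* Let $\mathcal F$ be the RKHS of $\kappa$, with feature map $\psi$ and inclusion $S:\mathcal F\to L^2(\rho)$. Put $C=S^*S$ and $\hat C=n^{-1}\sum_i\psi(X_i)\otimes\psi(X_i)$. For $u\in\mathcal F$, evaluating $u=(\hat C+\varepsilon)(\hat C+\varepsilon)^{-1}u$ at the training states gives
$$(\Gamma+n\varepsilon I)^{-1}(u(X_i))_i=n^{-1}\big([(\hat C+\varepsilon)^{-1}u](X_i)\big)_i.\tag{5}$$

Fix $L$. Relabel the window as $1,\dots,l$ with $l\le L$, and fix a word $y=(b_1,\dots,b_l)$. Put $\hat u=n^{-1}\sum_i\psi(X_{1,i})$ and
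$$\hat A_\tau=\frac1n\sum_i\mathbf 1\{Z_i\in b_\tau\}\,\psi(X_{\tau+1,i})\otimes\psi(X_i)\qquad(\tau<l).$$
Define $\hat A_l$ in the same way, with $\Phi(X_i)$ as the first factor. Their means are
$$\mathbf E\hat u=S^*1,\qquad A_\tau=S^*M^*g_{b_\tau}S\quad(\tau<l),\qquad A_l=Jg_{b_l}S,$$
where $g_b$ acts by multiplication and $Jh=\int h\Phi\,d\rho$.

Let $D=(C+\varepsilon)^{1/2}$ and $U=D(\hat C+\varepsilon)^{-1}D$. By (5),
$$\hat v(y)=(\hat A_lD^{-1})\,U\,(D^{-1}\hat A_{l-1}D^{-1})\,U\cdots U\,(D^{-1}\hat u).\tag{6}$$
Let $\tilde v(y)$ be this product with $U$ replaced by $I$ and the other empirical quantities replaced by their means. Each of its $2l+1$ factors has norm at most $1$, because $\|SD^{-1}\|\le1$. Put
$$\Delta=\varepsilon^{-1}\Big(\|\hat C-C\|+\|\hat u-S^*1\|+\sum_\tau\|\hat A_\tau-A_\tau\|\Big).$$
Each empirical quantity averages $n$ i.i.d. terms of Hilbert or Hilbert–Schmidt norm at most $1$. Hence $\mathbf E\Delta\le(L+2)n^{-1/4}$.

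Note that $U=(I+D^{-1}(\hat C-C)D^{-1})^{-1}$. When $\Delta\le1/2$, each factor of (6) is therefore within $2\Delta$ of its replacement, and
$$\|\hat v(y)-\tilde v(y)\|\le(1+2\Delta)^{2L+1}-1.$$

Next put $P_\varepsilon=SD^{-2}S^*=SS^*(SS^*+\varepsilon)^{-1}$. Then
$$\tilde v(y)=Jg_{b_l}P_\varepsilon M^*g_{b_{l-1}}P_\varepsilon\cdots M^*g_{b_1}P_\varepsilon1,$$
and $v(y)$ is the same expression without the $P_\varepsilon$. The exact intermediate functions $u_1=1$ and $u_{\tau+1}=M^*(g_{b_\tau}u_\tau)$ all belong to $\{M^*h:|h|\le1\}$. All the operators are contractions, so telescoping gives
$$\|\tilde v(y)-v(y)\|\le L\sup_{|h|\le1}\|(I-P_\varepsilon)M^*h\|_{L^2(\rho)}.$$
Since $S$ has dense range, $SS^*$ is injective and $P_\varepsilon\to I$ strongly. By Lemma 1(ii), the right side tends to $0$.

Thus $\hat v(y)-v(y)\to0$ in probability, uniformly in $G$, $t$ and $y$. There are at most $L^L$ words, and the loss is at most $2$. Lemma 2 therefore gives $\sup_{G,t}\mathbf E\|\hat m_{n,t}-m_t^L\|\to0$ for each fixed $L$. Choose a schedule along which this still holds, and apply Lemma 3. ∎

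## C Proof of Theorem 3

We build a sensor with infinitely many channels. As $n$ grows, each channel first looks like noise and then looks informative. Finally it turns out to contain a second component that cancels the information on a fixed event. A consistent filter must trust each channel during its middle phase, and so it errs infinitely often.

### Step 1: Oscillations that survive the transition

Write $(x,x')=(x_{t-1},x_t)$, with law $\gamma$. Take $\alpha_j,\beta_j$ from the proof of Lemma 1. Along a subsequence,
$$\alpha_j(x)\beta_j(x')\to\Theta\quad\text{weakly in }L^2(\gamma),\qquad|\Theta|\le1,\quad\mathbf E\Theta>0.$$
Thus $\theta(x')=\mathbf E[\Theta\mid x']$ is nonzero with positive probability. The functions $\alpha_j(x)$ and $\beta_j(x')$ are themselves weakly null in $L^2(\gamma)$.

There is $f_0$ in the unit ball of $\mathcal H$ such that $f=f_0-\mathbf Ef_0(x')$ satisfies
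$$\delta:=\mathbf E|f(x')\theta(x')|>0.$$
Otherwise, by separability of $\mathcal H$, some point $x'$ would have $\phi(x')=\int\phi\,d\rho_t$. As the kernel is characteristic, $\rho_t$ would be a point mass and $M_t$ would be compact.

Multiply each $\beta_j$, and hence $\Theta$, by $\operatorname{sign}(f\theta)(x')$. Regarding $f$ as a function of $x'$, we now have
$$\mathbf Ef=0,\qquad\mathbf E[f\Theta]=\delta\in(0,2].$$
Set
$$\eta=\delta/100\le0.02,\qquad\eta_k=2^{-k}\eta,\qquad c=3^{-t}\delta/100.$$
These constants do not depend on $\mu$ or on the filter.

Set $\alpha_j=0$ on $\{r_{t-1}=0\}$ and $\beta_j=0$ on $\{r_t=0\}$. Both sequences are then weakly null in $L^2(\mu)$ too. Indeed, a uniformly bounded, weakly null sequence tends to zero against every integrable function, and $h/r_\tau\in L^1(\rho_\tau)$ for $h\in L^1(\mu)$.

Finally, replace $\alpha_j$ and $\beta_j$ by continuous functions bounded by $1$ that are within $1/j$ of them in $L^2(\mu)$. By boundedness and coverage, all the weak limits are unchanged.

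### Step 2: A family of sensors

The space $\{0,1,2\}\times\{\pm1\}^{\mathbb N}$ embeds homeomorphically in every uncountable Polish space, so we may use it for observations. A *channel* is a pair $(a,b)$ of continuous functions $\mathcal X\to[-1,1]$. A sequence of channels $(a_k,b_k)$ defines a sensor as follows.

- Output a uniformly random color in $\{0,1,2\}$.
- Given the state $x$ and the color, output independent signs. The $k$th sign has mean $0$, $a_k(x)$ or $b_k(x)$ for color $0$, $1$ or $2$, respectively.

Cylinder probabilities are continuous in $x$, so the sensor is weakly continuous.

Let $E$ be the event that the colors of $z_{1:t}$ are $(0,\dots,0,1,2)$. It has probability $3^{-t}$ and is independent of the states. Let $\lambda$ be the law of a record with these colors and independent fair signs. Write $\sigma,\sigma'$ for the sign sequences at times $t-1$ and $t$.

For a sensor with finitely many nonzero channels, and a bounded function $F(x,x')$, put
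$$[F]_G(\sigma,\sigma')=\int F\prod_k(1+\sigma_ka_k(x))(1+\sigma_k'b_k(x'))\,d\gamma .$$
Then $[1]_G$ and $[f]_G$ are the $\lambda$-densities of the measures
$$\mathbf P(z_{1:t}\in\cdot\mid E)\quad\text{and}\quad\mathbf E[f(x_t)\mathbf 1\{z_{1:t}\in\cdot\}\mid E].\tag{7}$$

Given a filter, put $\hat f=\langle f_0,\hat m_{n,t}\rangle-\mathbf Ef_0(x_t)$. Then $|\hat f-\mathbf E[f(x_t)\mid z_{1:t}]|\le\|\hat m_{n,t}-m_t\|$. Whenever the measures (7) have $\lambda$-densities $[1]_G$ and $[f]_G$, it follows that
$$R_{n,t}(G)\ge3^{-t}\,\mathbf E\int\big|\hat f\,[1]_G-[f]_G\big|\,d\lambda.\tag{8}$$

Let $\pi_n(G)$ be the probability that $|\hat f|>\delta/25$ when the examples come from $G$ and the test record is drawn independently from $\lambda$. We use two consequences of (8).

Call $G$ *informative* if $[1]_G\le5/2$ and $|[f]_G|\ge\delta/5$ everywhere. Where $|\hat f|\le\delta/25$, the integrand is then at least $\delta/5-\delta/10$. Hence
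$$R_{n,t}(G)\ge10c\,(1-\pi_n(G)).\tag{9}$$

Call $G$ *neutral* if $[1]_G\ge1-\eta$ and $|[f]_G|\le\eta$ everywhere. Where $|\hat f|>\delta/25$, the integrand is then at least $0.98\,\delta/25-\delta/100\ge\delta/40$. Hence
$$R_{n,t}(G)\ge\tfrac52c\,\pi_n(G).\tag{10}$$

### Step 3: Hiding a component from the examples

Given the states and colors of $n$ examples, the signs $s_1,\dots,s_n$ in a channel $(a,b)$ have density
$$W_n(a,b)=\prod_{i=1}^n(1+s_ie_i)$$
with respect to fair signs. Here $e_i$ is $0$, $a(X_i)$ or $b(X_i)$, according to the color. We take norms of $W_n$ under independent states from $\mu$, uniform colors and fair signs.

If a sequence of channels converges weakly in $L^2(\mu)$, then $W_n$ converges weakly in $L^2$ to the density for the limit channel. This holds for product test functions, and it extends to all test functions because $0\le W_n\le2^n$.

By Mazur's lemma, finite convex combinations of arbitrarily late terms of a weakly convergent sequence approximate its limit in norm. Such a combination corresponds to choosing the index at random. Also, an $L^1$ bound between averaged densities for $n$ examples implies the same bound for fewer examples, by marginalization.

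### Step 4: The construction

Suppose, for a contradiction, that $\limsup_nR_{n,t}(G)<c$ for every weakly continuous sensor.

We choose independent random indices $j_1,l_1,j_2,l_2,\dots$ with deterministic, finitely supported laws, and integers $1=n_0<n_1<\cdots$. With $j=j_k$ and $l=l_k$, define two forms of channel $k$:
$$\text{open: }\Big(\frac{\alpha_j}2,\frac{\beta_j}2\Big),\qquad\text{closed: }\Big(\frac{\alpha_j+\alpha_l}2,\frac{\beta_j-\beta_l}2\Big).$$
Let $\bar W^+_{k,n}$ and $\bar W_{k,n}$ be their respective densities $W_n$, averaged over the indices. Define three kinds of sensors.

- $G_k$ has channels $1,\dots,k$ closed and the others zero.
- $G_k^+$ is the same, except that channel $k$ is open.
- $G_\infty$ has every channel closed.

Stage $k$ makes three choices. Conditions (11) and (13) below are required for all $F\in\{1,f,f\Theta\}$, all signs, and all possible values of the indices. At each stage only finitely many signs and earlier index values are involved.

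*Opening.* As $j\to\infty$, the factor
$$O_j=\big(1+\sigma_k\alpha_j(x)/2\big)\big(1+\sigma_k'\beta_j(x')/2\big)$$
converges weakly in $L^2(\gamma)$ to $1+\sigma_k\sigma_k'\Theta/4$. So all sufficiently large values of $j_k$ satisfy
$$\Big|[F]_{G_k^+}-[F]_{G_{k-1}}-\tfrac14\sigma_k\sigma_k'[F\Theta]_{G_{k-1}}\Big|\le\eta_k/2.\tag{11}$$
The open channel tends weakly to zero. By Step 3, we can choose the law of $j_k$ on such values so that
$$\|\bar W^+_{k,n_{k-1}}-1\|_1\le\eta_k.\tag{12}$$

*Waiting.* The sensor $G_k^+$ has finitely many possible values. By our supposition, we can choose $n_k>n_{k-1}$ with $R_{n_k,t}(G_k^+)<c$ for all of them.

*Closing.* The factor for the closed channel is
$$O_j+\frac{\sigma_k\alpha_l}2\Big(1+\frac{\sigma_k'\beta_j}2\Big)-\frac{\sigma_k'\beta_l}2\Big(1+\frac{\sigma_k\alpha_j}2\Big)-\frac{\sigma_k\sigma_k'\alpha_l\beta_l}4 .$$
For fixed $j$, it converges weakly to $O_j-\sigma_k\sigma_k'\Theta/4$ as $l\to\infty$. So all sufficiently large values of $l_k$ satisfy
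$$\Big|[F]_{G_k}-[F]_{G_k^+}+\tfrac14\sigma_k\sigma_k'[F\Theta]_{G_{k-1}}\Big|\le\eta_k/2.\tag{13}$$
The density $W_{n_k}$ of the closed channel, averaged over $j_k$ only, converges weakly to $\bar W^+_{k,n_k}$ as $l\to\infty$. By Step 3, we can choose the law of $l_k$ on such values so that
$$\|\bar W_{k,n_k}-\bar W^+_{k,n_k}\|_1\le\eta_k.\tag{14}$$

### Step 5: The contradiction

Adding (11) and (13) gives $|[F]_{G_k}-[F]_{G_{k-1}}|\le\eta_k$. Since $[F]_{G_0}=\mathbf EF$, for all $k\ge0$ we have
$$|[1]_{G_k}-1|\le\eta,\qquad|[f]_{G_k}|\le\eta,\qquad|[f\Theta]_{G_k}-\delta|\le\eta.\tag{15}$$

*Every $G_k^+$ is informative.* As $O_j\le9/4$, we have $[1]_{G_k^+}\le\frac94(1+\eta)\le\frac52$. By (11) and (15),
$$|[f]_{G_k^+}|\ge(\delta-\eta)/4-\eta-\eta_k/2\ge\delta/5.$$
So (9) and the choice of $n_k$ give $\pi_{n_k}(G_k^+)>0.9$.

*Every $G_\infty$ is neutral.* Restrict the measures (7) for $G_\infty$ to the first $k$ signs of each observation. Their densities are $[1]_{G_k}$ and $[f]_{G_k}$. These converge uniformly, so the limits are densities on all cylinder sets, and hence on all Borel sets. The limits inherit the bounds (15).

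*At sample size $n_k$, the two sensors look alike.* Average the law of the examples over the indices. Given the states and colors, different channels remain independent, because their indices are independent. Compare $G_\infty$ with $G_k^+$, channel by channel.

- Channels $m<k$ have the same law.
- Channel $k$ differs by at most $\eta_k$ in $L^1$, by (14).
- Each channel $m>k$ differs by at most $2\eta_m$, by (12) and (14), since $n_k\le n_{m-1}<n_m$.

The total variation distance between countable product measures is at most the sum of the distances between their factors. So the two averaged laws differ on any event by at most $\frac12(\eta_k+2\sum_{m>k}\eta_m)\le\eta$. The test record in the definition of $\pi_n$ has law $\lambda$ for both sensors. Therefore, averaging over the indices,
$$\mathbf E\,\pi_{n_k}(G_\infty)\ge0.9-\eta\ge0.88\qquad\text{for every }k.$$

By the reverse Fatou lemma, some fixed realization of the indices has $\limsup_k\pi_{n_k}(G_\infty)\ge0.88$. For that sensor, (10) gives $\limsup_nR_{n,t}(G_\infty)\ge2.2\,c$. This contradicts the supposition and proves (a).

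For (b), keep only the color and the first sign, which take six values. Fix $n$, and perform the opening step for $k=1$ with $n$ in place of $n_0$. Then $G_0$ is neutral, every $G_1^+$ is informative, and $|\mathbf E\pi_n(G_1^+)-\pi_n(G_0)|\le\eta$. If $\pi_n(G_0)\ge1/2$, then (10) gives $R_{n,t}(G_0)\ge c$. Otherwise some value of $G_1^+$ has $\pi_n\le0.52$, and (9) gives risk at least $c$. ∎

## D Proof of Theorem 4

**The algorithm.** For $b\in\mathcal B_l$, let $\hat g_b(x)$ be the fraction of examples with $Z_i\in b$ among those whose state lies in the $\mathcal A_n$-cell of $x$. In an empty cell, use the uniform law on $\mathcal B_l$. From the triples, compute
$$\hat\Delta_l=\frac1{n'}\sum_{i=1}^{n'}\sum_{b\in\mathcal B_l}\big(\mathbf 1\{Z_i'\in b\}-\hat g_b(X_i')\big)\big(\mathbf 1\{Z_i''\in b\}-\hat g_b(X_i')\big).$$
Let $L$ be the largest $l$ with
$$l^{10}\le n',\qquad l^{2l}\le n,\qquad\hat\Delta_l\le l^{-4}.$$
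The value $l=1$ always qualifies. Put $s=\max(1,t-L+1)$, and simulate $n$ independent copies $(x^i_s,\dots,x^i_t)$ of the state segment. Output $\mathcal N(\hat v(Y))$, where
$$\hat v(y)=\frac1n\sum_{i=1}^n\Phi(x_t^i)\prod_{\tau=s}^t\hat g_{y_\tau}(x_\tau^i).$$

**The selected resolution.** Put $\Delta_l=\sum_{b\in\mathcal B_l}\|\hat g_b-g_b\|^2_{L^2(\mu)}$. Conditioning on the cell counts gives
$$\mathbf E\sum_b\|\hat g_b-\Pi_\mu g_b\|^2_{L^2(\mu)}\le\sum_a\mu(a)\,\mathbf E\frac2{n_a+1}\le\frac{2|\mathcal A_n|}n .$$
Also $\Pi_\mu g_b\to g_b$ in $L^2(\mu)$. Hence $\mathbf E\Delta_l\to0$ for each fixed $l$.

The two readings are independent given the state. So, given the $n$ examples, $\hat\Delta_l$ is an average of $n'$ i.i.d. terms with mean $\Delta_l$. Each term has absolute value at most $2$. By Chebyshev's inequality and a union bound, with probability at least $1-4(n')^{-1/10}$,
$$|\hat\Delta_l-\Delta_l|\le l^{-4}\qquad\text{for all }l\le(n')^{1/10}.$$
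On this event, $\Delta_L\le2L^{-4}$. For each fixed $l$, we also have $\hat\Delta_l\to0$ in probability. Thus $L\to\infty$ in probability.

**The filtering error.** Condition on all the training data, and suppose that $\Delta_L\le2L^{-4}$. Put $D=\sum_{b\in\mathcal B_L}|\hat g_b-g_b|$. Then $D\le2$ and $\|D\|^2_{L^2(\mu)}\le L\Delta_L\le2L^{-3}$.

Let $\tilde v(y)$ be the mean of $\hat v(y)$. The distance between two product laws is at most the sum of the distances between their factors, so
$$\sum_y\|\tilde v(y)-v(y)\|\le\sum_{\tau=s}^t\int D\,d\rho_\tau.\tag{16}$$
Let $\tilde p(y)=\mathbf E\prod_\tau\hat g_{y_\tau}(x_\tau)$. These numbers sum to $1$, and the products lie in $[0,1]$. Hence
$$\sum_y\mathbf E\|\hat v(y)-\tilde v(y)\|\le\sum_y\sqrt{\tilde p(y)/n}\le\sqrt{L^L/n}\le n^{-1/4}.$$

For fixed $t$, the right side of (16) has at most $t$ terms. For any $c>0$, each is at most $2\rho_\tau(r_\tau>c)+c\sqrt2L^{-3/2}$. So (16) tends to $0$ as $L\to\infty$.

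For stationary dynamics with $r=d\rho/d\mu\in L^2(\mu)$, Cauchy–Schwarz bounds (16) by $\sqrt2\,\|r\|_{L^2(\mu)}L^{-1/2}$, uniformly in $t$.

Since $L$ is independent of the test run, Lemmas 2 and 3 apply conditionally. They bound the conditional risk by $8n^{-1/4}$ plus a function of $L$ that tends to $0$. In the stationary, square-integrable case, this function can be chosen independently of $t$. Finally, the loss is at most $2$, the event $\Delta_L\le2L^{-4}$ has probability tending to $1$, and $L\to\infty$ in probability. Taking expectations proves both claims. ∎
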